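# A short proof of the limit law of the conditional DEA estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong, Park and Simar (2006) described the limit distribution of the conditional DEA estimator, for a smooth convex technology with positive curvature and positive density at the frontier, through the convex hull of an auxiliary uniform sample. We give a self-contained proof in all dimensions, using one lower bound, Fatou's lemma and a change of variables. The proof also identifies the limit explicitly. We correct the constants in the original statement and make explicit two conditions of uniformity in the bandwidth that the original derivation uses. Examples show that the theorem fails if either condition is omitted.

**Keywords** Conditional DEA, frontier estimation, limit distribution, random convex hull, Fatou's lemma

## Introduction

Conditional data envelopment analysis (DEA), proposed by Daraio and Simar (2005), compares a producer with those producers that work in a similar environment. Its limit distribution is the main result, Theorem 2, of Jeong, Park and Simar (2006), hereafter JPS. Their derivation passes through four lemmas, stated without proof as an extension of Jeong (2004). The hard steps are to discard the free disposal part of the estimator and to show that the remaining convex hull behaves like the hull of a uniform sample.

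The purpose of this paper is to replace these steps by a direct argument. If a few observations span a facet of the DEA hull across the ray of interest, then they determine the estimator, and the probability of this event is an explicit integral. Fatou's lemma bounds the limiting law of the estimator from below by a certain measure. That measure has total mass one, so the bound is an equality. Hence the other configurations never have to be examined. We need no preliminary rate of convergence, no tail estimate for distant observations, no coupling and no point process limit.

We work under the assumptions of JPS, with two of them understood uniformly in the bandwidth, as they are in the derivation of JPS. This reading and the corrected constants are spelled out in section 3. The FDH theorem of JPS already has a proof of a few lines and is not revisited.

Section 1 recalls the model and reviews earlier work. Section 2 contains the probabilistic argument. Section 3 applies it to the conditional DEA estimator, and section 4 offers some final comments.

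## 1 Conditional frontier model

### 1.1 The model

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of a vector $(X,Y,Z)\in\mathbb R_+^p\times\mathbb R_+^q\times\mathbb R^r$ of inputs, outputs and environmental factors. Fix a unit $(x_0,y_0,z_0)$ with positive inputs and outputs. Let $h\to0$ be a bandwidth with $nh^r\to\infty$, and write

$$m=p+q,\qquad d=m-1,\qquad N=nh^r,\qquad \varepsilon=N^{-1/(m+1)}.$$

Let $f(\cdot\mid z)$ be the density of $(X,Y)$ given $Z=z$. The conditional production set is $\Psi_z=\{f(\cdot\mid z)>0\}$, and the efficiency score is

$$\theta(x,y\mid z)=\inf\{t>0:(tx,y)\in\Psi_z\}.$$

Conditioning on $\|Z-z_0\|\le h/2$ defines $f^h$, $\Psi^h$ and $\theta^h(x,y)$ in the same way. Put $\theta_0=\theta(x_0,y_0\mid z_0)$ and $\theta_0^h=\theta^h(x_0,y_0)$.

Let $C=\mathbb R_+^p\times(-\mathbb R_+^q)$. A set $\Psi\subset\mathbb R_+^m$ is *free disposable* if $(\Psi+C)\cap\mathbb R_+^m=\Psi$. We write $|\cdot|$ for the Euclidean norm, and $\inf\emptyset=\infty$.

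### 1.2 Nonparametric estimation

The conditional DEA estimator of $\theta_0$ is

$$\hat\theta=\inf\Big\{t>0:(tx_0,y_0)\in\operatorname{conv}\{(X_i,Y_i):\|Z_i-z_0\|\le h/2\}+C\Big\}.\tag{1}$$

### 1.3 Statistical inference

For unconditional DEA, Kneip, Park and Simar (1998) found the rate of convergence, and Gijbels et al. (1999) obtained an explicit limit when $p=q=1$. Higher dimensions were treated by Jeong (2004), Jeong and Park (2006) and Kneip, Simar and Wilson (2008), by localizing the estimator and comparing the nearby observations with a uniform sample. Park, Jeong and Simar (2010) reduced the case of constant returns to scale to the argument of Jeong and Park. The affine coordinates in section 3 are taken from Jeong (2004) and JPS.

Our other tools come from stochastic geometry. Summing over possible facets goes back to Rényi and Sulanke (1963) and Efron (1965). Turning a Fatou bound into convergence is the idea behind the theorem of Scheffé (1947), which Kabluchko, Temesvari and Thäle (2021) applied to other random polytopes. Calka, Schreiber and Yukich (2013) proved local limit theorems for hulls of Poisson samples in a ball by means of paraboloid processes. Gusakova, Kabluchko and Thäle (2022) determined the volume-weighted cells of the associated tessellations, and Lemma 1 below is essentially their calculation for $\beta=0$. Our contribution is to use this calculation in place of the localization and comparison steps. No result of these papers is assumed.

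## 2 Probabilistic analysis of a hull above a paraboloid

We first define the limit. Let $\omega$ be the volume of the unit ball in $\mathbb R^d$. For points $b=(b_1,\dots,b_m)$ of this ball, let $\Delta(b)$ be the absolute determinant of the matrix with rows $(1,b_j^T)$. The simplex $\operatorname{conv}(b)$ has volume $\Delta(b)/d!$.

If the $b_j$ are independent and uniform, the entries of each row are orthogonal in $L^2$, with second moments $1,(m+1)^{-1},\dots,(m+1)^{-1}$. In the expansion of $\Delta^2$ over pairs of permutations, only the $m!$ diagonal terms then have nonzero mean. Thus $E\Delta^2=m!\,(m+1)^{-d}$, and

$$\varphi(b)=\frac{(m+1)^d}{m!\,\omega^m}\,\Delta(b)^2$$

is a probability density. Draw $b$ from $\varphi$, and then draw $\eta$ uniformly from $\operatorname{conv}(b)$. Independently, draw $V$ from the gamma density $v^de^{-v}/d!$. Define

$$T=\Big(\frac{(m+1)V}{2\omega}\Big)^{2/(m+1)}\big(1-|\eta|^2\big).\tag{2}$$

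Conditioning on $\eta$ shows that the distribution function of $T$ is continuous, and strictly increasing on $(0,\infty)$.

Let $\Pi=\{(s,w)\in\mathbb R^d\times\mathbb R:w>|s|^2\}$. Let $D$ be the set of tuples $\zeta=(\zeta_1,\dots,\zeta_m)$ of points $\zeta_j=(s_j,w_j)\in\Pi$ such that $0$ is interior to $\operatorname{conv}(s_1,\dots,s_m)$. For $\zeta\in D$, let $\ell=\ell_\zeta$ be the affine function with $\ell(s_j)=w_j$ for all $j$. Note that $\ell(0)>0$. Write $V(\ell)$ for the volume of $\Pi\cap\{w\le\ell(s)\}$.

**Lemma 1** *For every Borel set $A\subset\mathbb R$,*

$$\frac1{m!}\int_D \mathbf 1\{\ell(0)\in A\}\,e^{-V(\ell)}\,\mathrm d\zeta=P(T\in A).$$

**Proof.** Introduce $a$, $\rho$, $b$ and $\eta$ by

$$\ell(s)=|s|^2+\rho^2-|s-a|^2,\qquad s_j=a+\rho b_j,\qquad a=-\rho\eta.$$

This parametrizes $D$ bijectively by $\rho>0$, points $b_j$ in the open unit ball, and $\eta$ in the interior of $\operatorname{conv}(b)$. We have

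$$\ell(0)=\rho^2(1-|\eta|^2),\qquad V:=V(\ell)=\int(\rho^2-|s|^2)_+\,\mathrm ds=\frac{2\omega\rho^{m+1}}{m+1}.$$

We compute the Jacobian in stages. For fixed $s_j$, passing from the $w_j$ to the slope and intercept of $\ell$ gives the factor $\rho^d\Delta(b)$. The slope and intercept are $2a$ and $\rho^2-|a|^2$, so passing to $(a,\rho)$ gives $2^m\rho$. Passing from the $s_j$ to the $b_j$ gives $\rho^{dm}$, and from $a$ to $\eta$ gives $\rho^d$. Therefore

$$\mathrm d\zeta=2^m\rho^{m(m+1)-1}\Delta(b)\,\mathrm d\rho\,\mathrm db\,\mathrm d\eta=\frac{(m+1)^d}{\omega^m}\,V^d\Delta(b)\,\mathrm dV\,\mathrm db\,\mathrm d\eta,$$

and so

$$\frac{e^{-V}}{m!}\,\mathrm d\zeta=\frac{V^de^{-V}}{d!}\,\mathrm dV\cdot\varphi(b)\,\mathrm db\cdot\frac{d!}{\Delta(b)}\,\mathrm d\eta.$$

This is the law of $(V,b,\eta)$ used in (2), and $\ell(0)=T$. ■

Now consider, for each $n$, a series of $k=k_n\to\infty$ independent trials. Each trial yields one point of $\mathbb R^d\times\mathbb R$ or none, and it yields a point in a Borel set $B$ with probability $k^{-1}\int_B\lambda_n$. Given a convex cone $C_n$ containing the origin, put

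$$T_n=\inf\{t:(0,t)\in\operatorname{conv}(\text{points obtained})+C_n\}.$$

**Proposition 1** *Suppose that the following conditions hold.*

*(i) There are convex functions $\gamma_n:\mathbb R^d\to(-\infty,\infty]$, tending to $|s|^2$ uniformly on bounded sets, whose epigraphs $K_n$ satisfy $K_n+C_n\subset K_n$, and $\lambda_n=0$ outside $K_n$.*

*(ii) $\lambda_n\to1$ almost everywhere on $\Pi$, and $\limsup_n\sup_B\lambda_n<\infty$ for every bounded $B$.*

*Then $P(T_n\in A)\to P(T\in A)$ for every Borel set $A\subset\mathbb R$.*

**Proof.** Fix $\zeta\in D$, and choose $R$ such that $|s|^2>\ell(s)$ when $|s|=R$. For large $n$, the convex function $\gamma_n-\ell$ is negative at $0$ and positive on this sphere, hence positive outside it. Also $\gamma_n\ge-1$ inside it. So the caps $K_n\cap\{w\le\ell(s)\}$ eventually lie in one bounded set.

This has two consequences. First, (i) and (ii) give $\lambda_n\to\mathbf 1_\Pi$ almost everywhere, so by bounded convergence

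$$V_n(\ell):=\int_{\{w\le\ell(s)\}}\lambda_n\ \longrightarrow\ V(\ell).\tag{3}$$

Second, for large $n$,

$$w-\ell(s)\ \text{ is nondecreasing along every direction in } C_n.\tag{4}$$

Indeed, a direction of decrease would give a whole ray, starting at $(0,\ell(0))$, inside the bounded cap. Let $D_n$ be the relatively closed set of those $\zeta\in D$ that satisfy (4). We have shown that every $\zeta\in D$ eventually belongs to $D_n$.

For a set $J$ of $m$ trials, let $E_J$ be the event that these trials yield a tuple in $D_n$, with affine function $\ell_J$, and that no other trial yields a point with $w\le\ell_J(s)$. On $E_J$, the set $\operatorname{conv}(\text{points})+C_n$ contains $(0,\ell_J(0))$, and by (4) it lies in $\{w\ge\ell_J(s)\}$. Hence $T_n=\ell_J(0)$.

The events $E_J$ are disjoint. For suppose that $E_J$ and $E_{J'}$ both occur, with $J\ne J'$. The point $(0,\ell_J(0))$ is an average, with positive weights, of the points indexed by $J$. These all lie on or above the graph of $\ell_{J'}$, and at least one lies strictly above it. Thus $\ell_J(0)>\ell_{J'}(0)$, although both equal $T_n$.

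Summing over $J$ gives

$$P(T_n\in A)\ \ge\ \binom km k^{-m}\int_{D_n}\mathbf 1\{\ell(0)\in A\}\Big(1-\frac{V_n(\ell)}k\Big)^{k-m}\prod_{j=1}^m\lambda_n(\zeta_j)\,\mathrm d\zeta.$$

By (ii), (3), Fatou's lemma and Lemma 1,

$$\liminf_n P(T_n\in A)\ge P(T\in A).$$

The same inequality for $\mathbb R\setminus A$ gives $\limsup_n P(T_n\in A)\le P(T\in A)$. ■

## 3 Statistical analysis of the conditional DEA estimator

### 3.1 Assumptions

We keep the numbering of JPS.

**Assumption 1D** The sets $\Psi_{z_0}$ and $\Psi^h$ are convex and free disposable.

**Assumption 2** $\theta_0^h-\theta_0=o(\varepsilon^2)$.

**Assumption 3** The density $f_Z$ of $Z$ is continuous, and $f_Z(z_0)>0$.

**Assumption 4** The density $f_{XYZ}$ of $(X,Y,Z)$ exists, and its restriction to its support is continuous.

**Assumption 5** Near $(x_0,y_0,z_0)$ we have $f(\theta(x,y\mid z)x,y\mid z)>0$. Also $f^h\to f(\cdot\mid z_0)$.

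**Assumption 6D** Near $(x_0,y_0)$, the functions $\theta(\cdot\mid z_0)$ and $\theta^h$ are of class $C^2$, with positive definite Hessians at that point.

Put

$$f_0=f(\theta_0x_0,y_0\mid z_0),\qquad c=f_Z(z_0)\operatorname{vol}\{z:\|z\|\le1/2\}.$$

Both are positive, and $\pi_n:=P(\|Z-z_0\|\le h/2)\sim ch^r$.

Let the columns of $Q$ be an orthonormal basis of $x_0^\perp$. We use the isometric coordinates

$$u=(Q^Tx,\ y-y_0)\in\mathbb R^d,\qquad v=x_0^Tx/|x_0|.$$

The frontier $g_h(u)=\inf\{v:(u,v)\in\Psi^h+C\}$ is convex and nonnegative, and $g_h(0)=|x_0|\theta_0^h$. Its epigraph is stable under addition of $C$.

Since $\theta^h(tx,y)=\theta^h(x,y)/t$, Assumption 6D carries over to the point $(\theta_0^hx_0,y_0)$, where $\partial_v\theta^h<0$. The implicit function theorem, applied to $\theta^h=1$, shows that $g_h$ is $C^2$ near $0$. Its Hessian $G_h$ at $0$ is that of $\theta^h$ along the tangent plane divided by $-\partial_v\theta^h$, and so is positive definite. Define

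$$\kappa=\Big\{\frac{\det(G_h/2)}{(cf_0)^2}\Big\}^{1/(m+1)}\tag{5}$$

and the canonical coordinates

$$s=\frac1\varepsilon\Big(\frac{G_h}{2\kappa}\Big)^{1/2}u,\qquad w=\frac{v-g_h(0)-\nabla g_h(0)^Tu}{\kappa\varepsilon^2}.\tag{6}$$

By (5), $\mathrm du\,\mathrm dv=(cf_0N)^{-1}\mathrm ds\,\mathrm dw$. Let $w=\gamma_n(s)$ be the frontier $v=g_h(u)$ in these coordinates. Let $f_n(s,w)$ be the value of $f^h$ at the point with coordinates $(s,w)$.

Assumption 5 names no mode of convergence, and Assumption 6D does not say how the smoothness depends on $h$. We understand them to include the following.

**Assumption 5U** $f_n\to f_0$ almost everywhere on $\Pi$.

**Assumption 6U** The $G_h$ stay in a compact set of positive definite matrices, and $\gamma_n(s)\to|s|^2$ uniformly on bounded sets.

Up to the dilation by $\kappa$, these two limits are the ones that JPS display and use between their Lemmas 3 and 4. They use the density limit in a stronger, uniform form. Section 3.3 shows that neither assumption can be dropped.

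### 3.2 The limit distribution

Let

$$B_\kappa=\Big\{(s,w):\ s\in\Big[-\frac{\sqrt\kappa}{2\varepsilon},\frac{\sqrt\kappa}{2\varepsilon}\Big]^d,\ \ 0\le w-|s|^2\le\frac\kappa{\varepsilon^2}\Big\}.\tag{7}$$

Draw $[N]$ independent uniform points from $B_\kappa$, where $[N]$ is the integer nearest to $N$. Let $\mathrm{Conv}^u$ be the height of the lower boundary of their convex hull at $s=0$.

Formulas (5) and (7) correct those printed in JPS in two ways. First, the power of the density in $\kappa$ and the side lengths of $B_\kappa$ are adjusted to agree with the uniform density $N^{-1}\kappa^{-(m+1)/2}$ that JPS state. Second, the density is evaluated at the frontier point and multiplied by $c$, because the window contains about $cN$ observations rather than $N$.

**Theorem 1** *Under Assumptions 1D, 2–5, 6D, 5U and 6U, both*

$$P\big(N^{2/(m+1)}(\hat\theta-\theta_0)\le z\big)\qquad\text{and}\qquad P\big(|x_0|^{-1}\mathrm{Conv}^u\le z\big)$$

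*equal $P(\kappa T\le|x_0|z)+o(1)$, uniformly in $z$. In particular, for $z>0$,*

$$P\Big((nh^r)^{2/(p+q+1)}(\hat\theta-\theta_0)\le z\Big)\ \longrightarrow\ F(z):=\lim_{n\to\infty}P\big(|x_0|^{-1}\mathrm{Conv}^u\le z\big)\tag{8}$$

*whenever $F(z)$ is defined. This is so exactly when $\det G_h$ converges. In that case $F(z)=P(\kappa_0T\le|x_0|z)$, where $\kappa_0=\lim\kappa$.*

Statement (8) is Theorem 2 of JPS.

**Proof.** We apply Proposition 1 twice.

The map $(s,w)\mapsto(s/\sqrt\kappa,w/\kappa)$ takes $B_\kappa$ to $B_1$, which has volume $N$ and eventually contains each point of $\Pi$. Take $k=[N]$, $\lambda_n=(k/N)\mathbf 1_{B_1}$, $\gamma_n(s)=|s|^2$ and $C_n=\{0\}$. The proposition gives $\mathrm{Conv}^u/\kappa\to T$ in distribution.

For the estimator take $k=n$. Trial $i$ yields $(X_i,Y_i)$, in the coordinates (6), if $\|Z_i-z_0\|\le h/2$, and yields nothing otherwise. Let $C_n$ be the image of $C$ under the linear part of the change of coordinates. Affine maps preserve convex hulls, so (1) and (6) give

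$$T_n=\frac{|x_0|(\hat\theta-\theta_0^h)}{\kappa\varepsilon^2},\qquad\lambda_n=\frac{n\pi_n}{cN}\cdot\frac{f_n}{f_0}.$$

Condition (i) follows from the properties of $g_h$ and Assumption 6U. The convergence in (ii) follows from Assumption 5U and $n\pi_n\sim cN$.

It remains to check the bound in (ii). By Assumptions 3 and 4,

$$f^h=\pi_n^{-1}\int_{\|z-z_0\|\le h/2}f_{XYZ}(\cdot,z)\,\mathrm dz$$

is bounded on bounded sets, uniformly for large $n$. If $(s,w)$ ranges over a bounded set, then $u=O(\varepsilon)$ and

$$0\le g_h(\pm u)=g_h(0)\pm\nabla g_h(0)^Tu+O(\varepsilon^2).$$

Since $g_h(0)$ is bounded by Assumption 2, so are $\nabla g_h(0)^Tu$ and $v$. Thus $(u,v)$ ranges over a bounded set, and (ii) holds.

Hence $T_n\to T$ in distribution. As $\kappa$ is bounded away from zero, Assumption 2 lets us replace $\theta_0^h$ by $\theta_0$. In both applications the distribution functions converge uniformly, because that of $T$ is continuous. Finally, that function is strictly increasing on $(0,\infty)$, and $\kappa$ stays in a compact subset of $(0,\infty)$. So for $z>0$, $P(\kappa T\le|x_0|z)$ converges if and only if $\kappa$ does. ■

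### 3.3 The need for uniformity

The following examples are not part of the proof. Take $p=q=r=1$, $(x_0,y_0,z_0)=(4,1,0)$ and $h=n^{-1/7}$, so that $\varepsilon^2=h^4$. Let $Z$ be uniform on $[-1/2,1/2]$, $U$ uniform on $[-1,1]$ and $\xi$ standard exponential, all independent. Put

$$Y=1+U,\qquad X=3+2U+\psi_{|Z|}(U)+\xi.$$

In both examples $\psi_t(u)$ is jointly continuous, convex in $u$ with slope in $[-2,2]$, and satisfies $\psi_0(u)=u^2$. Near $u=0$, the frontier $g_h$ equals $3+2u+u^2$ up to an additive constant of size $O(h^5)$. Therefore Assumptions 1D, 2–5 and 6D hold, with $f^h$ converging at every point off the frontier. Moreover $4\theta_0=3$ and $G_h=2$, so $F$ is a continuous distribution function on $(0,\infty)$.

**Example 1** Let $\psi_t(u)=u^2+t$. Then $g_h(u)=3+2u+u^2$ on $[-1,1]$, and Assumption 6U holds. For fixed $M>0$, an observation with $X\le3+2U+Mh^4$ must have $U^2+|Z|+\xi\le Mh^4$. The expected number of these is $O(nh^{10})=o(1)$. If there are none, then $4\hat\theta\ge3+Mh^4$. So $\varepsilon^{-2}(\hat\theta-\theta_0)\to\infty$ in probability, and (8) fails.

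**Example 2** Let

$$\psi_t(u)=u^2-(|u|-t^5)_+^2+(|u|-t)_+^2-2t^5.$$

For $|u|\le1$ this is nonincreasing in $t$, so $g_h(u)=3+2u+\psi_{h/2}(u)$ there. Each point of $\Pi$ eventually lies above all the conditional frontiers, and Assumption 5U follows. For $\delta>0$, each of the two events

$$\{h/4\le|Z|\le h/2,\quad 0<\pm U\le h/4,\quad \xi\le\delta h^4\}$$

has probability of order $h^6$. Since $nh^6\to\infty$, both occur in the sample with probability tending to one. On these events $\psi_{|Z|}(U)\le0$, so $4\hat\theta\le3+\delta h^4$. Also $\hat\theta\ge\theta_0^h$. Hence $\varepsilon^{-2}(\hat\theta-\theta_0)\to0$ in probability, and (8) fails again.

## 4 Concluding remarks

The estimator and the auxiliary uniform hull have the same limit because both satisfy the hypotheses of Proposition 1. A single deterministic fact, that a hyperplane cuts a bounded cap from the rescaled production set, deals with both the distant observations and free disposal.

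Formula (2) describes the limit by one gamma variable and one point in a random simplex, so its quantiles can be simulated without solving a linear program. When $p=q=1$ we have $\varphi(b)=\frac38(b_1-b_2)^2$ and $E\eta^2=1/5$. This gives

$$ET=\tfrac45\big(\tfrac34\big)^{2/3}\,\Gamma\big(\tfrac83\big)\approx0.9936,$$

in agreement with the bias constant of Gijbels et al. (1999). Practical use still requires an estimate of $\kappa$ and a choice of $h$, which we have not addressed.

## Notes

All statement numbers and corrections concerning JPS refer to the discussion paper dated March 1, 2006. A journal version appeared in Annals of Operations Research 173 (2010), 105–122.
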